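\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}
\title{\LARGE\bf Identifiers for Nonlinearly Parameterized Internal Models:
A Converse to the Monotonic-Like Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinearly parameterized internal models can be tuned under a monotonicity assumption. This paper determines, locally in the parameter, how much of that assumption is necessary. We consider smooth identifiers whose only state is the parameter estimate, and require exponential convergence from a fixed neighborhood for all slow, periodic, exciting regressors. For analytic models with at least three parameters, under two rank assumptions, such an identifier exists if and only if a change of parameters turns all level sets of the model into hyperplanes. If its gain is analytic in the regressor, the identifier is a mirror descent law to first order in the error. With two parameters and regressors near a regular point, the exact condition is strictly weaker: the level curves must solve a common second-order differential equation.
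\end{abstract}

\section{Introduction}

An output regulator must be able to generate the input that keeps the regulation error at zero \cite{FW}. A constructive way to achieve this is to assume an immersion condition, that is, a differential equation $u^{(d)}=\phi(\theta,u,\ldots,u^{(d-1)})$ satisfied by that input, and to copy the equation in the regulator \cite{BI}. When $\theta$ is unknown, the copy is tuned by an identifier. The designs in \cite{SIM,DMI} need $\theta$ to enter linearly. Later regulators use sampled identifiers \cite{BBM} or dispense with adaptation \cite{WGB}.

Wang and Kellett \cite{WK} allow $\phi$ to be nonlinear in $\theta$. They use an extended-state observer to recover the error $\sigma=\phi(\hat\theta,r)-\phi(\theta,r)$, where the regressor $r$ is the state of the immersed dynamics. The identifier then reduces to $\dot{\hat\theta}=\beta(r)\sigma$. They assume a \emph{monotonic-like structure}: the map $s\mapsto\beta(r)\phi(s,r)$ is monotonically decreasing. Related assumptions are made in \cite{TPL,LOSC}, and after a change of parameters in \cite{OGN}. The update may also be multiplied by the inverse Hessian of a convex function, which gives the mirror descent laws of \cite{LKP,BS}.

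All these conditions are sufficient. They leave open whether a better gain, depending on the estimate and the error as well as on the regressor, could handle a general parameterization. The closest necessary condition known to us is due to Sanfelice and Praly \cite{SP}. If an observer decreases a given Riemannian distance with infinite gain margin, then the level sets of the output are geodesically convex. That result presupposes a Lyapunov function of a particular kind. In optimization, \cite{LWLA} uses Lie brackets to decide when a reparameterized gradient flow is a mirror flow, but does not deduce this form from convergence.

This paper proves a local converse without assuming any Lyapunov function or gradient structure. It concerns analytic models, and smooth identifiers without auxiliary states that converge exponentially from a neighborhood independent of the regressor. With three or more parameters, under two rank assumptions, such an identifier exists exactly when the level sets of $\phi(\cdot,r)$ can be straightened simultaneously into hyperplanes. The monotonic-like structure says that these level sets are \emph{parallel} hyperplanes. Thus parallelism and the choice of coordinates are all that can be relaxed. If the gain is analytic in the regressor, mirror descent is moreover the only possible design, to first order in the error. With two parameters this rigidity disappears, and we find the exact condition for regressors near a regular point.

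The obstruction is a parameter drift reminiscent of \cite{And}, which here occurs without noise and under arbitrarily slow exciting regressors. The geometric part of the proof adapts three classical ideas: the trisecant lemma of algebraic geometry, Douglas's criterion for a system of paths to come from a connection \cite{Dou}, and Cartan's axiom of planes \cite{Car}.

Section II states the problem. Section III contains the results, and Section IV applies them to the oscillator of \cite{WK}. Section V concludes, and the longer proofs are collected in the Appendix.

{\bf Notations:} Smooth means $C^\infty$. Gradients are row vectors. Subscripts label coordinates and superscripts label points. For vectors, $u\wedge v=0$ means that $u$ and $v$ are linearly dependent. The flow of a vector field $X$ is $e^{tX}$.

\section{Preliminaries}

\subsection{Problem Statement}

Let $\cR\subset\R^d$ be bounded, open and connected, and let $\theta^\circ\in\R^q$ be a nominal parameter. Let $\phi(s,r)$ be a scalar function, real-analytic near $\{\theta^\circ\}\times\overline{\cR}$, and set
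\[
\psi(s,r)=\frac{\partial\phi}{\partial s}(s,r),\qquad
Q(s,r)=\frac{\partial^2\phi}{\partial s^2}(s,r).
\]
Throughout, $\cN$ denotes a sufficiently small ball around $\theta^\circ$. An \emph{identifier} is a system
\begin{equation}\label{id}
\dot{\hat\theta}=\beta(\hat\theta,r,\sigma)\,\sigma,\qquad
\sigma=\phi(\hat\theta,r)-\phi(\theta,r),
\end{equation}
with $\hat\theta\in\R^q$ and with $\beta$ smooth near $\{\theta^\circ\}\times\overline{\cR}\times\{0\}$. Every smooth law $\dot{\hat\theta}=k(\hat\theta,r,\phi(\theta,r))$ that leaves the true parameter at rest has this form. We write $\beta_0(s,r)=\beta(s,r,0)$. The auxiliary system of \cite{WK}, in steady state and with its dead zone inactive, is the case $\beta=\beta(r)$.

A regressor $r:\R\to\cR$ is called \emph{exciting} if it is smooth and periodic, and no nonzero analytic function on $\cR$ vanishes identically along it. This is a demanding notion of excitation, which makes the necessary conditions below stronger.

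Such regressors exist in every ball and can be arbitrarily slow. Indeed, by adding disjoint bumps of rapidly decreasing height, one obtains a smooth curve $c(t)$ supported in $(-2,-1)$ whose image contains segments from the origin in a dense set of directions. If an analytic function vanishes along $r^0+\delta c(t)$ with $\delta>0$, then all its Taylor terms at $r^0$ vanish.

\begin{definition}\label{def-conv}
An identifier is \emph{convergent} if there exist $\cN$ and $\nu>0$ with the following property. For every $\theta\in\cN$ and every exciting regressor with $|\dot r|\le\nu$, the equilibrium $\hat\theta=\theta$ of (\ref{id}) is locally exponentially stable and attracts every solution starting in $\cN$.
\end{definition}

These are the two properties on which the separation argument of \cite{WK} rests. The problem is to decide for which $\phi$ a convergent identifier exists, and to describe such identifiers.

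\begin{remark}
It is essential that $\cN$ does not depend on the regressor. For one fixed exciting regressor, the gradient law $\beta=-\psi^\top$ is locally exponentially stable whenever Assumption \ref{A1} below holds. Definition \ref{def-conv} describes designs that, like the monotonic-like one, make no use of the motion of the exosystem.

Every exciting regressor does occur in an immersion with the same uncertain term. If its period is $2\pi/\omega$, write $r(t)=\varrho(\cos\omega t,-\omega\sin\omega t)$ with $\varrho$ smooth, and put
\[
\tilde\phi(s,\tau)=-\omega^2\tau_1+\phi(s,\varrho(\tau))-\phi(\theta,\varrho(\tau)).
\]
This substitution would preserve a monotonic-like structure. At $s=\theta$ the immersed dynamics is a harmonic oscillator, and the error along the above orbit is the one in (\ref{id}).
\end{remark}

\subsection{Standing Assumptions}

Let $T(s,r)=\spn\{\psi,\partial\psi/\partial r_1,\ldots,\partial\psi/\partial r_d\}$.

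\begin{assumption}\label{A1}
The vector $\psi(\theta^\circ,r)$ is nonzero on $\overline{\cR}$, and its $q$ entries are linearly independent functions of $r$.
\end{assumption}

\begin{assumption}\label{A2}
$\dim T(\theta^\circ,r)\ge3$ for some $r\in\cR$.
\end{assumption}

Both assumptions persist for $s\in\cN$. By analyticity, the entries of $\psi(s,\cdot)$ are then independent on every open subset of $\cR$, and $\dim T(s,\cdot)\ge3$ on an open dense set. Assumption \ref{A2} says that the direction of $\psi$ has at least two degrees of freedom. It needs $q\ge3$ and $d\ge2$, but $d=2$ is allowed for any such $q$.

\begin{definition}
The model $\phi$ is \emph{flat} if there are smooth coordinates near $\theta^\circ$, independent of $r$, in which every connected level set of every $\phi(\cdot,r)$ lies in a hyperplane. Equivalently, in these coordinates $\psi v=0$ implies $v^\top Qv=0$.
\end{definition}

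\begin{remark}\label{rem-mon}
The monotonic-like structure \cite[Assumption 4(i)]{WK}, at an interior parameter, requires $(v^\top\beta(r))(\psi(s,r)v)\le0$ for all $v$. Where $\beta(r)\ne0$, this forces $\psi(s,r)$ to be a multiple of $\beta(r)^\top$. The level sets are then parallel hyperplanes. By analyticity in $r$, a monotonic-like model with $\beta\not\equiv0$ is flat.
\end{remark}

\section{Convergent Identifiers}

\subsection{Drift of the Estimate}

Consider a box $\cO=\Xi\times(a,b)$ with closure in $\cR$, possibly after permuting the coordinates of $r$. We call it a \emph{window} for a function $g(r)$ if $\partial g/\partial r_d\ne0$ on $\overline{\cO}$ and $g$ has opposite strict signs on the closed faces $r_d=a$ and $r_d=b$. The zeros of $g$ in $\cO$ then form a smooth graph over $\Xi$. Every regular zero lies in arbitrarily small windows, and a window for $g$ is also one for all $C^1$-close functions.

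Fix $\theta$, and let $\cO$ be a window for $\sigma(s,\cdot)=\phi(s,\cdot)-\phi(\theta,\cdot)$. For $\xi\in\Xi$ and small $y$, let $\br(\xi,s,y)$ be the point of $\cO$ above $\xi$ at which $\sigma=y$, and define
\begin{equation}\label{X}
X_\xi(s)=\beta_0(s,\br(\xi,s,0)).
\end{equation}
A regressor that stays slightly to one side of the zero set moves the estimate along $X_\xi$. On the other side it moves the estimate along $-X_\xi$.

\begin{definition}
A connected open set $\cD$ is a \emph{drift domain} for $\theta$ if the following holds. For all $s^0,s^1\in\cD$ and $\nu>0$, there is an exciting regressor with $|\dot r|\le\nu$ for which (\ref{id}) has a periodic solution through $s^0$ and $s^1$, with $|\sigma|\le\nu$. We call $\theta$ a \emph{drift point} if one of its drift domains contains a segment $\{\theta+\varepsilon v:0<\varepsilon\le\varepsilon_0\}$ with $v\neq0$.
\end{definition}

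\begin{lemma}\label{L-drift}
Let $\cD$ be open and connected, and let $\cO$ be a window for $\sigma(s,\cdot)$ for all $s\in\cD$. If the fields (\ref{X}) and their iterated Lie brackets span $\R^q$ at every point of $\cD$, then $\cD$ is a drift domain.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

When $\cO$ is a window for $\psi(s,\cdot)v$, we write
\[
Z(v)=\{r\in\cO:\psi(s,r)v=0\},
\]
with $s$ understood from the context. The function $\varepsilon^{-1}\sigma(\theta+\varepsilon v,\cdot)$ extends smoothly to $\varepsilon=0$, where it equals $\psi(\theta,\cdot)v$. A window for the latter therefore serves for all small $\varepsilon>0$, and Lemma \ref{L-drift} gives the following test.

\begin{itemize}
\item[(D)] If $X_{\xi^1},\ldots,X_{\xi^q}$ are independent at $\theta+\varepsilon v$ for all small $\varepsilon>0$, then $\theta$ is a drift point. In particular, this holds if $\beta_0(\theta,Z(v))$ spans $\R^q$.
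\end{itemize}

Call an identifier \emph{nondegenerate} if, for every $s\in\cN$, the entries of $\beta_0(s,\cdot)$ are independent on every open subset of $\cR$. A convergent identifier is nondegenerate. To see this, note that its linearization
\begin{equation}\label{lin}
\dot v=\beta_0(\theta,r)\psi(\theta,r)v
\end{equation}
is exponentially stable for every slow exciting regressor \cite[Theorem 4.15]{Kh}. If $p\beta_0(\theta,\cdot)=0$ on a ball for a row $p\ne0$, then $pv$ would be constant for regressors in that ball.

Moreover, a nonconstant periodic solution cannot converge. Hence, for a convergent identifier, no $\theta\in\cN$ has a drift domain that meets $\cN$.

\subsection{Existence of a Convergent Identifier}

The first step shows that level sets cut out an open set of tangent two-planes, even when $d$ is much smaller than $q$.

\begin{lemma}\label{L-gen}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $\beta$ is nondegenerate. Fix $s\in\cN$ and a nonempty open set $\cR'\subset\cR$. There exist independent vectors $v^0,w^0$, a window $\cO\subset\cR'$ for $\psi(s,\cdot)v^0$, and points $r^1,\ldots,r^{q-1}\in Z(v^0)$ such that:
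\begin{itemize}
\item[(i)] the rows $\psi(s,r^i)$ are independent, and so are the columns $\beta_0(s,r^i)$;
\item[(ii)] for all $(v,w)$ near $(v^0,w^0)$ there are points $\bar r^i$ near $r^i$ with $\spn\{v,w\}=\bigcap_{i=1}^{q-2}\ker\psi(s,\bar r^i)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

When only $\psi$ matters, we apply this lemma with $\beta=-\psi^\top$. The absence of drift now constrains the gain.

\begin{lemma}\label{L-gain}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $\beta$ is nondegenerate, and $s\in\cN$ is not a drift point. Then there is an invertible matrix $G$ such that
\begin{equation}\label{gain}
G\beta_0(s,r)\wedge\psi(s,r)^\top=0
\end{equation}
for all $r$ in a nonempty open subset of $\cR$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

It also constrains the model. We use the following property of a nonempty open set $\cN'\times\cR'\subset\cN\times\cR$.
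\begin{itemize}
\item[(I)] For $s\in\cN'$ and $r^1,\ldots,r^q\in\cR'$, the columns $\beta_0(s,r^i)$ are independent whenever the rows $\psi(s,r^i)$ are.
\end{itemize}

\begin{lemma}\label{L-fold}
Suppose Assumption \ref{A1} and (I) hold, and $s\in\cN'$ is not a drift point.
\begin{itemize}
\item[(i)] Let $\cO\subset\cR'$ be a window for $\psi(s,\cdot)v$ such that $\psi(s,Z(v))$ has rank $q-1$. Then there is $\gamma\in\R^q$ with $v^\top Q(s,r)v=\psi(s,r)\gamma$ for all $r\in Z(v)$.
\item[(ii)] If Assumption \ref{A2} also holds, there is a symmetric bilinear map $\Gamma:\R^q\times\R^q\to\R^q$ such that
\begin{equation}\label{geo}
v^\top Q(s,r)v=\psi(s,r)\Gamma(v,v)
\end{equation}
for all $r\in\cR$ and all $v\in\ker\psi(s,r)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{lemma}\label{L-flat}
Suppose Assumptions \ref{A1} and \ref{A2} hold. If (\ref{geo}) has a solution $\Gamma$ for each $s$ in a dense subset of $\cN$, then $\phi$ is flat. The flat coordinates are unique up to a projective transformation.
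\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

For sufficiency we use a standard Lyapunov argument.

\begin{lemma}\label{L-lyap}
Suppose Assumption \ref{A1} holds. Suppose there are $C^1$ functions $V_\theta(s)$ and a constant $C$ such that, for all $s,\theta$ near $\theta^\circ$ and all $r\in\cR$,
\[
C^{-1}|s-\theta|^2\le V_\theta\le C|s-\theta|^2,\qquad \dot V_\theta\le-C^{-1}\sigma^2 .
\]
Then (\ref{id}) is convergent, with no restriction on $|\dot r|$.
\end{lemma}
\begin{proof}
See Appendix F.
\end{proof}

\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, the following are equivalent:
\begin{itemize}
\item[(i)] a convergent identifier exists;
\item[(ii)] the linear equations (\ref{geo}) have a solution $\Gamma$ for every $s$ near $\theta^\circ$;
\item[(iii)] $\phi$ is flat.
\end{itemize}
In flat coordinates, the identifier
\begin{equation}\label{mirror}
\dot{\hat\theta}=-\lambda(\hat\theta,r)\,[\nabla^2h(\hat\theta)]^{-1}\psi(\hat\theta,r)^\top\sigma
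\end{equation}
is convergent for all smooth $h$ and $\lambda$ with $\nabla^2h>0$ and $\lambda>0$ near $\{\theta^\circ\}\times\overline{\cR}$.
\end{proposition}

\begin{proof}
Lemma \ref{L-flat} gives (ii)$\Rightarrow$(iii), and the chain rule gives (iii)$\Rightarrow$(ii).

To prove (i)$\Rightarrow$(iii), we use only that the identifier is nondegenerate and has no drift point in $\cN$. For an integer $n$ and a rational ball in $\cR$, consider the set of $s\in\cN$ for which (\ref{gain}) holds on that ball with some $G$ satisfying $\|G\|,\|G^{-1}\|\le n$. These countably many sets are closed in $\cN$, and they cover $\cN$ by Lemma \ref{L-gain}. By Baire's theorem, every nonempty open subset of $\cN$ contains a nonempty open set $\cN'$ on which one ball $\cR'$ works. Shrink both so that $\beta_0\ne0$ on $\cN'\times\cR'$. Then (I) holds. Lemma \ref{L-fold} thus solves (\ref{geo}) on a dense subset of $\cN$, and Lemma \ref{L-flat} applies.

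To prove (iii)$\Rightarrow$(i), work in a small ball of flat coordinates. The connected level set through $s$ is open and closed in the section of the ball by $s+\ker\psi(s,r)$, so it equals this section. For $s,\theta$ in a smaller ball, the orthogonal projection $\theta'$ of $\theta$ on that hyperplane therefore satisfies $\phi(\theta',r)=\phi(s,r)$. The mean value theorem between $\theta$ and $\theta'$ gives a point $\bar s$ with
\begin{equation}\label{sector}
\sigma=m\,\psi(s,r)(s-\theta),\quad
m=\frac{\psi(\bar s,r)\psi(s,r)^\top}{|\psi(s,r)|^2}.
\end{equation}
If the ball is small, $m\in[\frac12,2]$ for all $r\in\cR$. As in \cite{LKP,BS}, take the Bregman divergence
\[
V_\theta(s)=h(\theta)-h(s)-\nabla h(s)(\theta-s).
\]
Along (\ref{mirror}) we have $\dot V_\theta=-\lambda\sigma^2/m$, and Lemma \ref{L-lyap} applies.
\end{proof}

The proof also shows how convergence fails.

\begin{corollary}\label{C1}
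Suppose Assumptions \ref{A1} and \ref{A2} hold and $\phi$ is not flat. Then every nondegenerate identifier has drift points arbitrarily close to $\theta^\circ$.
\end{corollary}

At such a point, initial errors that are arbitrarily small can be driven to a fixed size and back again indefinitely. The regressor, which depends on the initial error, can be as slow as desired.

\subsection{Structure of the Adaptation Gain}

We next show that (\ref{mirror}) is essentially the only design.

\begin{proposition}\label{P2}
Suppose Assumptions \ref{A1} and \ref{A2} hold, (\ref{id}) is convergent, and $\beta_0(s,\cdot)$ is analytic for each $s$. Then, in any flat coordinates and for $s$ near $\theta^\circ$,
\[
\beta_0(s,r)=-\lambda(s,r)\,[\nabla^2h(s)]^{-1}\psi(s,r)^\top
\]
for smooth functions $h$ and $\lambda$ with $\nabla^2h>0$ and $\lambda\ge0$.
\end{proposition}
\begin{proof}
See Appendix G.
\end{proof}

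\begin{remark}
This is a restriction even for a linear model $\phi=\psi(r)s$ satisfying the two assumptions. The law $\dot{\hat\theta}=-K(\hat\theta)\psi^\top\sigma$ is convergent if and only if $K^{-1}$ is locally a positive function times a positive definite Hessian. For instance, the positive definite gain $K(s)=\mathrm{diag}(1,1,e^{s_1})$ is not convergent. If $\mu K^{-1}$ were a Hessian, its first two rows would force $\mu$ to be constant, and its third row would not be a gradient.
\end{remark}

\subsection{The Case of Two Parameters}

Let $q=2$, and let $r^\circ\in\cR$ be a regular point, meaning that $\dim T(\theta^\circ,r^\circ)=2$. Rotate the parameter plane so that $\psi_1=0$ and $\psi_2>0$ at $(\theta^\circ,r^\circ)$. Nearby level curves are graphs $s_2=Y(s_1)$, whose first and second derivatives are
\[
p(s,r)=-\frac{\psi_1}{\psi_2},\qquad
k(s,r)=\frac{\partial p}{\partial s_1}+p\frac{\partial p}{\partial s_2}.
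\]
Regularity means that $\partial p/\partial r\ne0$ at $(\theta^\circ,r^\circ)$.

\begin{proposition}\label{P3}
In this setting the following are equivalent:
\begin{itemize}
\item[(i)] a convergent identifier exists when $\cR$ is replaced by some ball around $r^\circ$;
\item[(ii)] $k=F(s,p)$ near $(\theta^\circ,r^\circ)$ for a smooth function $F$, so that all level curves solve $Y''=F(s_1,Y,Y')$;
\item[(iii)] the gradient law $\dot{\hat\theta}=-\psi(\hat\theta,r)^\top\sigma$ is convergent when $\cR$ is replaced by some ball around $r^\circ$.
\end{itemize}
If $d=1$, all three statements hold.
\end{proposition}
\begin{proof}
See Appendix H.
\end{proof}

\begin{remark}
Condition (ii) is strictly weaker than flatness. Flatness implies (\ref{geo}), which makes the second derivative of a level curve a cubic polynomial in its slope. For $\phi=s_1+\cosh(r-s_2)$, the level curves, as graphs over $s_2$, solve $Y''=-\sqrt{1+Y'^2}$. This model is not flat, yet Proposition \ref{P3} gives a convergent identifier.
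\end{remark}

\section{An Illustrative Example}

Let the stiffness and the damping coefficient of the oscillator in \cite[Section IV]{WK} be uncertain as well. This gives
\begin{equation}\label{ex1}
\phi(s,r)=-s_1r_1+s_2\frac{(1-r_1^2)r_2}{1+s_3r_1},
\end{equation}
with $\theta^\circ=(1,1,\rho)$. Put
\[
u=\frac{r_1}{1+\rho r_1},\qquad g=\frac{(1-r_1^2)r_2}{1+\rho r_1},
\]
and let $\cR$ be any ball on whose closure $u$ and $g$ are finite and nonzero. At $s=\theta^\circ$,
\[
\frac{\psi}{g}=\Big(-\frac{r_1}{g},\,1,\,-u\Big),\qquad
\frac{v^\top Qv}{g}=-2v_3u(v_2-v_3u).
\]
Since $(u,r_1/g)$ are local coordinates on $\cR$, both assumptions hold. Choose $v$ with $v_1v_3\ne0$ such that the curve $\psi v=0$ meets $\cR$. Along this curve $\psi/g$ is affine in $u$, whereas $v^\top Qv/g$ has degree two. Hence (\ref{geo}) has no solution, and (\ref{ex1}) admits no convergent identifier.

The uncertain stiffness alone is enough to cause this. If $s_2=1$ is known, then $q=2$ and $v_2=0$. Along $\psi v=0$ we have $\psi=r_1(-1,v_1/v_3)$ and $v^\top Qv=-2v_1v_3r_1u$. Level curves with a common tangent thus have different curvatures, and condition (ii) of Proposition \ref{P3} fails.

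Now let the denominator divide both terms:
\begin{equation}\label{ex2}
\phi(s,r)=\frac{-s_1r_1+s_2(1-r_1^2)r_2}{1+s_3r_1}.
\end{equation}
Here $\psi$ is proportional to $(-1,g/u,u-g)$ at $\theta^\circ$, so both assumptions hold again. Clearing the denominator shows that the level sets are planes. The gradient law is therefore convergent.

Nevertheless, (\ref{ex2}) is not monotonic-like, with $\beta\not\equiv0$, in any coordinates. For fixed $r$, its level planes share the axis
\[
s_3=-1/r_1,\qquad s_1r_1=s_2(1-r_1^2)r_2 .
\]
By Remark \ref{rem-mon} and Lemma \ref{L-flat}, monotonic-like coordinates would come from a projective map sending these axes, for an open set of $r$, into the plane at infinity. This is impossible, because two axes with different values of $r_1$ and of $g/u$ are skew.

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, a convergent identifier exists exactly for flat models. If its gain is analytic in the regressor, it is a mirror descent law to first order. For two parameters and regressors near a regular point, a second-order differential equation takes the place of flatness.

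The results are local and concern the identifier dynamics (\ref{id}). They do not exclude designs that use additional states, such as overparameterization or regressor filters, or that exploit a particular exosystem trajectory. The case of three or more parameters without Assumption \ref{A2}, which includes scalar regressors, is not settled here.

\appendix

\subsection{Proof of Lemma \ref{L-drift}}

We use the Chow--Rashevskii theorem in the following form, which comes from the construction of orbits in \cite{Sus}. There are $\xi^1,\ldots,\xi^N\in\Xi$ and $\mathbf t^*\in\R^N$ such that
\[
E(\mathbf t)=e^{t_NX_{\xi^N}}\circ\cdots\circ e^{t_1X_{\xi^1}}(s^0)
\]
is defined near $\mathbf t^*$ with all arcs in $\cD$, has rank $q$ at $\mathbf t^*$, and satisfies $E(\mathbf t^*)=s^1$.

Fix $\xi^0\in\Xi$ and put $r^0=\br(\xi^0,s^0,0)$. Starting from $\hat\theta(-2)=s^0$, we generate the regressor by feedback, with a small parameter $\delta>0$.

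On $[-2,0]$, let
\[
r=(1-\chi(t))(r^0+\delta c(t))+\chi(t)\br(\xi^0,\hat\theta,0).
\]
Here $c$ is the curve of Section II, and $\chi$ is smooth, zero on $[-2,-1]$ and one near $0$. This piece makes the regressor exciting. For $\delta=0$, both $\hat\theta$ and $r$ are constant on it.

For $t\ge0$, put $\tau=\delta t\in[0,N+1]$. Choose a smooth curve $\xi(\tau)$ in $\Xi$ that equals $\xi^j$ on $[j-\frac14,j+\frac14]$ and equals $\xi^0$ near both endpoints. Let $b(\tau)=\sum_jt_jb_0(\tau-j)$, where $b_0$ is smooth, supported in $(-\frac14,\frac14)$, and has integral one. Set $r=\br(\xi(\tau),\hat\theta,\delta b(\tau))$. Then $\sigma=\delta b(\tau)$ and
\[
\frac{d\hat\theta}{d\tau}=b(\tau)\,\beta(\hat\theta,r,\delta b(\tau)).
\]
This equation is smooth in $\delta$ through $\delta=0$, where its right-hand side is $b(\tau)X_{\xi(\tau)}(\hat\theta)$. The final state is therefore a smooth function of $(\mathbf t,\delta)$ that equals $E(\mathbf t)$ at $\delta=0$. By the implicit function theorem, it equals $s^1$ for some $\mathbf t(\delta)$ near $\mathbf t^*$.

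On both pieces, $\dot r$ and $\sigma$ are $O(\delta)$. Near the initial and final times, the pair $(\hat\theta,r)$ rests at $(s^i,\br(\xi^0,s^i,0))$ with $i=0$ and $i=1$, respectively. Append the same construction from $s^1$ to $s^0$, and repeat periodically. The resulting function $r(t)$ is the required regressor. $\blacksquare$

\subsection{Proof of Lemma \ref{L-gen}}

We suppress $s$. Choose a point of $\cR'$ where $\dim T\ge3$, and a vector $v$ that is annihilated there by $\psi$ but not by all of $T$. The point is a regular zero of $\psi v$. Take a window $\cO\subset\cR'$ around it, and let $\mathcal U$ be the open set of vectors $v$ for which $\cO$ is a window for $\psi v$.

Call $(r^1,\ldots,r^j)\in\cO^j$ \emph{admissible} if the rows $\psi(r^i)$ are independent and annihilate some $v\in\mathcal U$. Admissible tuples form an open set, which is nonempty for $j=1$. Let $L$ be the span of the rows. For $j\le q-2$, call a tuple \emph{generic} if
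\[
\dim(T(r^i)+L)\ge j+2,\qquad i=1,\ldots,j.
\]
Each of these conditions is open. Each is also dense. We can arrange $\dim T(r^i)\ge3$, and then perturb each of the other $j-1$ points out of any given proper subspace, by Assumption \ref{A1}.

Suppose an admissible $j$-tuple exists, with $j\le q-2$. Take it generic, with null vector $v\in\mathcal U$. If $\psi(Z(v))\subset L$, then all derivatives of $\psi$ along the hypersurface $Z(v)$ lie in $L$. This gives $\dim(T(r^1)+L)\le j+1$, a contradiction. So some point of $Z(v)$ extends the tuple to an admissible one.

By induction there is an admissible $(q-1)$-tuple. Perturb it so that its first $q-2$ points are generic and, using nondegeneracy, so that the $\beta_0(r^i)$ are independent. Let $v^0\in\mathcal U$ be its null vector. This proves (i).

For $j=q-2$, genericity says that moving $r^i$ changes $\psi(r^i)$ in every direction modulo $L$. Thus $(r^1,\ldots,r^{q-2})\mapsto L$ is a submersion into the Grassmannian at this tuple. Complete $v^0$ to a basis $v^0,w^0$ of the null space of $L$. Then (ii) follows. $\blacksquare$

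\subsection{Proof of Lemma \ref{L-gain}}

Apply Lemma \ref{L-gen}, and choose linear coordinates in which $v^0$ and $w^0$ are the first two basis vectors. Write $v=(1,z)$ and $w=(0,\zeta)$, with $z,\zeta\in\R^{q-1}$.

For small $z$, the set $\beta_0(Z(v))$ has rank at least $q-1$ by Lemma \ref{L-gen}(i), and at most $q-1$ by (D). It therefore spans a hyperplane $\ker p(z)$, where the row $p$ can be chosen smooth. Let $\pi(z)\in\R^{q-1}$ represent the direction of $p(z)$ in an affine chart.

The derivative $\pi'$ is invertible at points arbitrarily close to $0$. Otherwise the constant rank theorem gives a regular curve $z(t)$ on which $\pi$ is constant. Since $\psi(Z(v))$ has rank $q-1$, we have $\psi(r)\dot v\ne0$ at some $r\in Z(v)$. The graphs $Z(v(t))$ then sweep out a set with interior. On this set a fixed nonzero row annihilates $\beta_0$, contrary to nondegeneracy.

For $(v,w)$ near $(v^0,w^0)$, the points $\bar r^i$ of Lemma \ref{L-gen}(ii) belong to $Z(v+tw)$ for all small $t$. Thus $p(z+t\zeta)$ annihilates $q-2$ fixed independent vectors, and $\pi(z+t\zeta)$ stays on a line. Consequently
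\[
\pi'(z)\zeta\wedge\pi''(z)[\zeta,\zeta]=0 .
\]
This identity is polynomial in $\zeta$, so it holds for all $\zeta$. Near a point where $\pi'$ is invertible, $\pi$ is therefore a diffeomorphism taking segments to segments. In dimension $q-1\ge2$ such a map is projective, by the local fundamental theorem of projective geometry. Hence $p$ is proportional to $v^\top G$, with $G$ invertible, for $v$ in an open cone.

The set of $r\in\cO$ for which $\ker\psi(r)$ meets this cone is open and nonempty. For such $r$, the equality $v^\top G\beta_0(r)=0$ holds on an open subset of $\ker\psi(r)$, and hence on all of it. This is (\ref{gain}). $\blacksquare$

\subsection{Proof of Lemma \ref{L-fold}}

(i) Take $\theta=s$ as the true parameter. Let $r^1,\ldots,r^q\in Z(v)$, and let $r^i_\varepsilon$ be the zeros of $\sigma(s+\varepsilon v,\cdot)$ above the same points of $\Xi$. Expanding $\phi(s,r^i_\varepsilon)$ about $s+\varepsilon v$ gives
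\[
\psi(s+\varepsilon v,r^i_\varepsilon)v=\frac{\varepsilon}{2}\,v^\top Q(s,r^i)v+O(\varepsilon^2).
\]
Complete $v$ to a basis by the columns of a matrix $B$. In this basis, the determinant of the rows $\psi(s+\varepsilon v,r^i_\varepsilon)$ is
\[
\frac{\varepsilon}{2}\det\big[\psi(s,r^i)B,\ v^\top Q(s,r^i)v\big]_{i=1}^q+O(\varepsilon^2).
\]
If the leading coefficient were nonzero, then $s$ would be a drift point by (I) and (D). So it vanishes for every choice of the $r^i$. The $q-1$ entries of $\psi B$ are independent functions on $Z(v)$, and hence $v^\top Qv$ is a linear combination of them.

(ii) Apply Lemma \ref{L-gen} in $\cR'$, with the coordinates of Appendix C. For $v=(1,z)$, subtract a multiple of $v$ to write $\gamma=(0,f(z))$. Cramer's rule at $q-1$ points of $Z(v)$ shows that $f$ is smooth. At the points of Lemma \ref{L-gen}(ii),
\[
\psi(\bar r^i)\,(0,f(z+t\zeta))=(v+tw)^\top Q(\bar r^i)(v+tw).
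\]
The right-hand side is quadratic in $t$. The third derivative of $(0,f(z+t\zeta))$ therefore lies in $\spn\{v,w\}$, which means
\begin{equation}\label{third}
\zeta\wedge f'''(z)[\zeta,\zeta,\zeta]=0 .
\end{equation}
This extends to all $\zeta$, being polynomial.

We use the following fact. In dimension at least two, a polynomial map $P$ with $\zeta\wedge P(\zeta)=0$ is a scalar polynomial times $\zeta$. Indeed, $\zeta_1P_2=\zeta_2P_1$ shows that $\zeta_1$ divides $P_1$.

Differentiating (\ref{third}) in $z$ gives $\zeta\wedge f^{(4)}[u,\zeta,\zeta,\zeta]=0$ for all $u$. In particular $f^{(4)}[\zeta,\zeta,\zeta,\zeta]=C(\zeta)\zeta$ for a scalar polynomial $C$. Differentiate this last equality in $\zeta$ along $u$, and take the wedge product with $\zeta$. The result is $C(\zeta)\,\zeta\wedge u=0$, so $f^{(4)}=0$. By (\ref{third}) and the same fact,
\[
f(z)=f_2(z)+A(z)z,
\]
where $f_2$ has degree at most two and $A$ is a quadratic form.

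Let $\Gamma$ be the symmetric bilinear map with $\Gamma(v,v)=(-A(z),f_2(z))$ for $v=(1,z)$. Then $\Gamma(v,v)=\gamma-A(z)v$. So (\ref{geo}) holds for $v$ in an open cone and $r\in Z(v)$. As in Appendix C, it then holds on all of $\ker\psi(r)$ for an open set of $r$. The orthogonal projector onto $\ker\psi(r)$ is analytic in $r$, so (\ref{geo}) extends to $\cR$. $\blacksquare$

\subsection{Proof of Lemma \ref{L-flat}}

\emph{A smooth connection.} Consider the homogeneous version of (\ref{geo}) at any $s\in\cN$. By Lemma \ref{L-gen}(i), a solution satisfies $v\wedge\Gamma(v,v)=0$ on an open set of $v$, and hence everywhere. Its solutions are thus exactly the maps $\Gamma(v,v)=\ell(v)v$ with $\ell$ linear. For these, $\tr\Gamma(v,\cdot)=\frac{q+1}{2}\ell(v)$. It follows that (\ref{geo}), when solvable, has exactly one trace-free solution.

Write $v$ in (\ref{geo}) as the projection of a constant vector onto $\ker\psi(s,r)$. Finitely many of the resulting equations form an invertible square system for the trace-free $\Gamma$ at $s=\theta^\circ$, and therefore nearby. Its solution is smooth in $s$. It satisfies all of (\ref{geo}) on a dense set, and so for all $s$ near $\theta^\circ$.

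Define the torsion-free connection $\nabla_uv=\partial_uv+\Gamma(u,v)$. Equation (\ref{geo}) says that the covariant Hessian $Q-\psi\Gamma$ of $\phi(\cdot,r)$ vanishes on $\ker\psi$. Thus every level set is totally geodesic.

\emph{Curvature.} The curvature tensor $R$ consequently satisfies $R(v,w)w\in\ker\psi$ whenever $v,w\in\ker\psi$. By Lemma \ref{L-gen}(ii),
\begin{equation}\label{planes}
v\wedge w\wedge R(v,w)w=0
\end{equation}
on an open set of pairs $(v,w)$, and hence for all pairs.

Since $\Gamma$ is trace-free, the coordinate volume is parallel and the Ricci tensor is symmetric. The projective curvature
\[
W(u,v)w=R(u,v)w-\frac{\Ric(v,w)u-\Ric(u,w)v}{q-1}
\]
has zero trace in each argument. It also satisfies (\ref{planes}) and the first Bianchi identity.

For $w\neq0$, the map $v\mapsto W(v,w)w$ annihilates $w$. It induces a map of $\R^q/\R w$ for which every nonzero vector is an eigenvector. The induced map is scalar and trace-free, and so is zero. Therefore $W(v,w)w=\mu(v,w)w$, with $\mu$ bilinear by the fact used in Appendix D. Taking the divergence in $w$ gives $(q+1)\mu=0$. Hence $W$ is alternating in all three arguments, and the Bianchi identity gives $W=0$.

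Weyl's theorem \cite[Chapter I]{NS} states that a torsion-free connection with symmetric Ricci tensor and $W=0$, in dimension at least three, has local coordinates in which its geodesics are straight lines. In these coordinates, connected totally geodesic hypersurfaces lie in hyperplanes. Thus $\phi$ is flat.

\emph{Uniqueness.} The standard connections of two flat coordinate systems both solve (\ref{geo}). They differ by a term $\ell(v)v$, and so have the same unparameterized geodesics. The transition map takes segments to segments, and is therefore projective. $\blacksquare$

\subsection{Proof of Lemma \ref{L-lyap}}

By Assumption \ref{A1} and the inverse function theorem, $s\mapsto\phi(s,\cdot)$ is injective on a small closed ball $\mathcal B$ around $\theta^\circ$. Since $V_\theta$ is nonincreasing, solutions stay in $\mathcal B$ when $\theta$ and the initial estimate lie in a smaller ball $\cN$. This ball does not depend on the regressor.

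Let $r$ be exciting with period $t_0$, and set
\[
J(s)=\int_0^{t_0}\sigma(s,r(t))^2dt .
\]
Then $J>0$ on $\mathcal B\setminus\{\theta\}$, and its Hessian at $\theta$ is positive definite. Hence $J(s)\ge\mu|s-\theta|^2$ on $\mathcal B$ for some $\mu>0$.

Along a solution, $|\dot{\hat\theta}|\le C_1|\sigma|$. Freezing the estimate at time $t$ thus changes the error on $[t,t+t_0]$ by at most $C_2\int_t^{t+t_0}|\sigma|$. It follows that $J(\hat\theta(t))\le C_3\int_t^{t+t_0}\sigma^2$. So $V_\theta$ loses a fixed fraction of its value in each period. $\blacksquare$

\subsection{Proof of Proposition \ref{P2}}

\emph{The matrix $G$.} By Lemma \ref{L-gain} and analyticity, for each $s\in\cN$ equation (\ref{gain}) holds on all of $\cR$ with an invertible $G$. If $G'$ is another solution, then $\psi^\top$ is an eigenvector of $G'G^{-1}$ wherever $\beta_0\neq0$. Finitely many proper subspaces cannot contain $\psi^\top$ on an open set, so $G'G^{-1}$ is scalar. The solution space of (\ref{gain}) thus has dimension one for every $s$, and $G(s)$ can be chosen smooth near $\theta^\circ$.

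\emph{Integrability.} Work in flat coordinates. Define the one-forms $\alpha_i=\sum_jG_{ij}\,ds_j$, and $\alpha_u=\sum_iu_i\alpha_i$ for constant $u$.

Fix $x$ near $\theta^\circ$ and apply Lemma \ref{L-gen} at $x$. Take $\theta=x-\varepsilon v$, with $v$ near $v^0$ and $\varepsilon>0$ small. For $s$ near $x$, the fields (\ref{X}) are defined and $q-1$ of them are independent. By (\ref{sector}) and (\ref{gain}), they are all annihilated by
\[
\Omega=\sum_i(s_i-\theta_i)\alpha_i ,
\]
so they span $\ker\Omega$. If $\Omega\wedge d\Omega\ne0$ at $x$, one of their brackets leaves $\ker\Omega$. Lemma \ref{L-drift} then gives a drift domain around $x$, which is impossible. With $u=x-\theta$, we obtain at $x$
\[
\alpha_u\wedge\sum_ids_i\wedge\alpha_i+\alpha_u\wedge d\alpha_u=0 .
\]
This holds for an open set of $u$, so its linear and quadratic parts vanish separately. For $q\ge3$, a two-form whose wedge product with every one-form vanishes is zero. The linear part therefore gives $\sum_ids_i\wedge\alpha_i=0$, that is, $G=G^\top$.

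For the quadratic part, express tangent vectors $a,b$ in the frame dual to the $\alpha_i$, and let $S(a,b)$ have entries $d\alpha_i(a,b)$. The identities $\alpha_u\wedge d\alpha_u=0$ say that $S(a,b)\in\spn\{a,b\}$. Thus $S(a,\cdot)$ acts on $\R^q/\R a$ as the scalar $\kappa(a)=\tr S(a,\cdot)/(q-1)$, which is linear in $a$. Skew-symmetry gives $S(a,b)=\kappa(a)b-\kappa(b)a$. Equivalently,
\[
d\alpha_i=\kappa\wedge\alpha_i,\qquad i=1,\ldots,q,
\]
for a smooth one-form $\kappa$.

Differentiating gives $d\kappa\wedge\alpha_i=0$ for all $i$. Hence $d\kappa=0$, and locally $\kappa=df$. The forms $e^{-f}\alpha_i$ are closed, so $H=e^{-f}G$ is a symmetric Jacobian matrix. Therefore $H=\nabla^2h$ for some $h$, and (\ref{gain}) reads $H\beta_0=-\lambda\psi^\top$ with $\lambda$ smooth.

\emph{Signs.} Along (\ref{lin}),
\[
\frac{d}{dt}\,v^\top H(\theta)v=-2\lambda(\theta,r)(\psi v)^2 .
\]
Suppose $\lambda(\theta,\cdot)>0$ on a ball, and take a slow exciting regressor in it. Then $v^\top H(\theta)v$ is nonincreasing and tends to zero. So the invertible matrix $H(\theta)$ is positive definite. Likewise, a negative value of $\lambda(\theta,\cdot)$ makes $H(\theta)$ negative definite.

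By nondegeneracy, $\lambda(\theta,\cdot)\not\equiv0$. Hence $H$ is definite, with one sign near $\theta^\circ$, and $\lambda$ never has the opposite sign. Replacing $(h,\lambda)$ by $(-h,-\lambda)$ if necessary completes the proof. $\blacksquare$

\subsection{Proof of Proposition \ref{P3}}

Clearly (iii) implies (i). If $d=1$, then $(s,p)$ are local coordinates and (ii) holds.

\emph{(i)$\Rightarrow$(ii) for $d\ge2$.} By nondegeneracy, there is a point near $(\theta^\circ,r^\circ)$ where $\beta_0\ne0$ and the polar angle $\vartheta$ of $\beta_0$ satisfies $\partial\vartheta/\partial r\ne0$. The local level sets of $p(s,\cdot)$ are the sets $Z(v)$ with $v=(1,p)$. By (D), $\vartheta$ is constant along them. Locally, then, $\vartheta$ is a function of $(s,p)$ with nonzero derivative in $p$. This gives (I) on a small product neighborhood.

Since $v^\top Qv=-\psi_2k$ and $\psi=\psi_2(-p,1)$, Lemma \ref{L-fold}(i) shows that $k$ is constant along $Z(v)$ there. Hence $\partial_rk\wedge\partial_rp=0$ on an open set, and by analyticity near $(\theta^\circ,r^\circ)$. As $\partial_rp\neq0$, this gives (ii).

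\emph{(ii)$\Rightarrow$(iii).} Choose $\delta>0$ so that $F$ is defined for $|p|\le5\delta$. Restrict $(s,r)$ so that $|p(s,r)|\le\delta$. Write $v=s-\theta$ and $m=v_2/v_1$.

Let $Y(\cdot\,;s,p)$ be the solution of the differential equation through $s$ with slope $p$. Its chord slope
\[
M(s,v_1,p)=\int_0^1Y'(s_1-tv_1;s,p)\,dt
\]
is smooth and equals $p$ at $v_1=0$. For $|m|\le4\delta$ and small $v_1$, the equation $M(s,v_1,P)=m$ therefore defines a smooth function $P(\theta,v_1,m)$ with $P(\theta,0,m)=m$. It is the slope at $s$ of the solution joining $s$ to $\theta$.

The function $\phi(\cdot,r)$ is constant along the solution with slope $p=p(s,r)$, and
\[
Y(\theta_1;s,p)-\theta_2=v_1\big(M(s,v_1,P)-M(s,v_1,p)\big).
\]
Two applications of the mean value theorem give
\begin{equation}\label{pl}
\sigma=(1+O(|v|))\,\psi_2\,v_1(P-p).
\end{equation}

We seek a function $V=v_1^2U(v_1,m)$ with $V_{v_2}=PV_{v_1}$. This is the linear equation
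\[
(1+mP)U_m=P\,(2U+v_1U_{v_1}),
\]
which we solve with $U(v_1,0)=1$. The line $m=0$ is noncharacteristic. The line $v_1=0$ is a characteristic, and on it $U=1+m^2$. The method of characteristics gives a solution $U=1+m^2+v_1U_1$ for $|m|\le3\delta$ and small $v_1$, with $U_1$ smooth in $(\theta,v_1,m)$.

Let $\chi$ be a smooth cutoff that equals one for $|m|\le2\delta$ and is supported in $|m|<3\delta$. Define
\[
V_\theta=|v|^2+\chi(m)v_1^3U_1 ,
\]
where the last term is zero for $v_1=0$. This function is $C^1$, and $\nabla V_\theta=2v^\top+O(|v|^2)$. We claim that
\begin{equation}\label{pl2}
\nabla V_\theta\,\psi^\top=(2+O(|v|))\,\sigma ,
\end{equation}
uniformly in $\theta$ and $r$. For $|m|\le2\delta$, the left-hand side is $\psi_2V_{v_1}(P-p)$, and (\ref{pl2}) follows from (\ref{pl}). Elsewhere $|\psi v|\ge\psi_2|v_2|/2\ge c_0|v|$ for some $c_0>0$, and (\ref{pl2}) follows from $\sigma=\psi v+O(|v|^2)$.

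Thus $\dot V_\theta\le-\sigma^2$ along the gradient law for small $|v|$, and Lemma \ref{L-lyap} applies. $\blacksquare$

\end{document}
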